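# How Local Must Misspecification Be? Sharp Bounds for Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local approaches to misspecification replace the worst-case mean squared error (MSE) of an estimator by a quadratic approximation. We determine how optimistic the approximation of Bonhomme and Weidner can be in semi-parametric mixture models. We take the conditional distribution of outcomes and the reference distribution as known. The target is the average of a $[0,1]$-valued function whose reference variance is bounded away from zero, and the Kullback-Leibler neighborhood has size $\epsilon\to0$, with $n\epsilon\ge1$. Over all such models, the largest ratio of the minimax MSE of linear estimators to its approximation is asymptotically

$$\coth^2\left(\frac{\log(1/\epsilon)}{2L\sqrt{n\epsilon}}\right),$$

where $L=0.6627\ldots$ is the Laplace limit. An explicit estimator attains this bound, and a model of a misreported count shows that it is sharp. Even with nonlinear estimators, the approximate MSE is attainable uniformly over models if and only if $n\epsilon=o((\log n)^2)$. The original confidence interval, widened by any fixed factor above one, has the lower threshold $(\log n)^{2/3}$. When $n\epsilon$ is of smaller order it is uniformly valid, and when $n\epsilon$ is of larger order its worst-case coverage tends to zero.

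## 1 Introduction

A researcher who doubts a distributional assumption may ask for an estimator that performs well in a neighborhood of it. Bonhomme and Weidner (2022a, BW hereafter) provide a tractable one. They expand the worst-case MSE for a small neighborhood size $\epsilon$ and minimize the leading terms. In mixture models the result is a Tikhonov-regularized estimator, together with a formula for its MSE and a confidence interval. The theory holds $n\epsilon$ asymptotically constant. In practice, however, one reports results on a range of $\epsilon$, and $n\epsilon$ reaches several hundred in BW's numerical illustrations.

In this paper, we ask how far the guarantees can be extended without further information about the model. We study mixture models without unknown finite-dimensional parameters, with a bounded target function whose reference variance is bounded away from zero. Otherwise the model is arbitrary. We obtain three results for $\epsilon\to0$ and $n\epsilon\geq1$.

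First, we compute the largest factor by which the minimax MSE of linear estimators can exceed BW's formula, including the constant. The upper bound is attained by a modification of their estimator. When $n\epsilon=o((\log n)^2)$, the modified estimator is asymptotically minimax among linear estimators in every model of the class, and BW's formula gives its risk. This requires no condition on the score and no trimming of the MSE.

Second, we show that no estimator, linear or not, attains the formula uniformly on a wider range. The least favorable model is a count that is sometimes under-reported by one unit. In that model the formula says that the target is regularly estimable, although the target is not identified in the neighborhood.

Third, we show that the modification is needed for inference. If we allow for a fixed proportional widening, BW's interval is uniformly valid when $n\epsilon=o((\log n)^{2/3})$, and its coverage can tend to zero when $n\epsilon$ is of larger order. The interval based on the modified estimator is valid, with the length that their theory predicts, whenever $n\epsilon=o((\log n)^2)$.

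These thresholds describe what can be guaranteed for all models at once, and particular models may allow larger neighborhoods. Our examples do not contradict BW's theorems, which concern bounded $n\epsilon$ and impose a moment condition on the score that the examples do not satisfy.

**Related work and outline.** Optimality under misspecification of the same order as sampling error is studied by Rieder (1994), Kitamura *et al.* (2013), Armstrong and Kolesár (2021), and Andrews *et al.* (2026). Christensen and Connault (2023) consider neighborhoods of fixed size, and Bonhomme and Weidner (2022b) study specification error while abstracting from sampling error. We quantify the error of the local formula between the local and the fixed-size regimes.

For linear functionals on convex sets, minimax risk is characterized up to constants by a modulus of continuity (Donoho and Liu, 1991, Donoho, 1994, Juditsky and Nemirovski, 2009, and especially Polyanskiy and Wu, 2019). That characterization leaves a separate optimization problem for each model, and does not compare its value to the local approximation. We use the two-point arguments of this literature. Perturbations of a count distribution that nearly cancel in the data also appear in population recovery (Polyanskiy *et al.*, 2017).

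Our upper bound borrows from analysis. Writing a function of an operator through a wave equation run for a finite time goes back to Cheeger *et al.* (1982); see Carne (1985) for Markov chains. Reducing $L^p$ estimates for symmetric Markov operators to scalar inequalities is also classical (e.g., Liskevich and Perelmuter, 1995). The scalar quantity that arises here is the numerical radius of a rotation of two-dimensional $\ell_p$ (Martín and Merí, 2009). Clipping influence functions is standard in robust statistics (Huber, 1964).

Section 2 presents the estimator and the main results. Section 3 describes the least favorable model, and Section 4 concludes. Proofs are collected in the appendix.

## 2 Framework of analysis

### 2.1 Setup

A latent variable $A$ has an unknown distribution $\pi$. The outcome $Y$ has a known conditional distribution $g(\cdot\,|\,A)$, and we observe $n$ independent copies of $Y$. The target is $\delta(\pi)=\mathbb E_\pi\Delta(A)$ for a known function $\Delta$. Given a reference distribution $\pi_*$, the neighborhood is

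$$\Gamma_\epsilon=\{\pi:\ 2\,\mathrm{KL}(\pi\,\|\,\pi_*)\le\epsilon\}.$$

This is the setting of Subsection 3.4 in BW, with their parameters $\beta_0$ and $\gamma_*$ known. Expectations without a subscript, $L^p$ norms $\|\cdot\|_p$, and inner products refer to the reference model. We write $\|\cdot\|=\|\cdot\|_2$.

Fix $v\in(0,1/200]$. Let $\mathcal M$ be the class of all models $(\pi_*,g,\Delta)$ with $0\le\Delta\le1$ and $\operatorname{Var}\Delta(A)\ge v$. Define

$$\lambda=\frac1{n\epsilon},\qquad \ell=\log(1/\epsilon),\qquad \delta_*=\delta(\pi_*),\qquad u_0=\Delta-\delta_*.$$

We assume throughout that $\lambda\le1$. Since $\log n=\ell+\log(n\epsilon)$, one can replace $\ell$ by $\log n$ in every rate condition below.

Let $Ku=\mathbb E[u(A)\,|\,Y]$. Its adjoint is $K^*h=\mathbb E[h(Y)\,|\,A]$, and $H=K^*K$ has spectrum in $[0,1]$. A *linear estimator* takes the form

$$\widehat\delta_h=\delta_*+\frac1n\sum_{i=1}^nh(Y_i).$$

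For $h$ with mean zero, BW approximate its worst-case MSE by $\epsilon Q(h)$, where

$$Q(h)=\|u_0-K^*h\|^2+\lambda\|h\|^2 .$$

The minimizer and the minimum of $Q$ are

$$h^{\rm MMSE}=K(H+\lambda)^{-1}u_0,\qquad Q_*=\lambda\langle u_0,(H+\lambda)^{-1}u_0\rangle\ \ge\ \lambda v/2. \tag{1}$$

We call $V=\epsilon Q_*$ the *nominal MSE*. We compare it to the exact worst-case MSE

$$R(\widehat\delta)=\sup_{\pi\in\Gamma_\epsilon}\mathbb E_\pi\big(\widehat\delta-\delta(\pi)\big)^2 .$$

Let $R^{\rm lin}$ be the infimum of $R(\widehat\delta_h)$ over all measurable $h$, and let $R^{\rm all}$ be the infimum over all estimators. Estimators may depend on the model, on $n$, and on $\epsilon$. Lastly, define

$$L=\max_{x>0}\frac{x}{\cosh x}=0.6627\ldots,\qquad T=\frac{\log(1/\epsilon)}{2L\sqrt{n\epsilon}}.$$

### 2.2 Derivation of the truncated estimator

The local approximation is accurate when $h$ is much smaller than $\epsilon^{-1/2}$ in supremum norm. Tikhonov regularization only controls its $L^2$ norm. To control the tails of $h$, we consider the linear system

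$$\frac{d}{dt}u_t=-K^*h_t,\qquad \frac{d}{dt}h_t=Ku_t,$$

started at $u_0=\Delta-\delta_*$ and $h_0=0$. Its solution is

$$u_t=\cos(t\sqrt H)\,u_0,\qquad h_t=K\,\frac{\sin(t\sqrt H)}{\sqrt H}\,u_0 .$$

Both functions have mean zero. By the spectral theorem,

$$h^{\rm MMSE}=\int_0^\infty e^{-\sqrt\lambda\,t}\,h_t\,dt. \tag{2}$$

The tails of $h_t$ can only grow at a limited rate, whatever the model.

**Lemma 1.** *For all $\theta\in(0,1]$ and $t\ge0$, both $\|u_t\|_{2+\theta}$ and $\|h_t\|_{2+\theta}$ are at most $e^{L\theta t/2}$.*

Thus $h_t$ has little $L^2$ mass at values well above $e^{Lt}$. This level reaches $\epsilon^{-1/2}$ at time $\ell/(2L)$, which suggests stopping the integral in (2) slightly earlier. For $\tau>0$, define

$$w(t)=\frac{\sinh(\sqrt\lambda\,(\tau-t))}{\sinh(\sqrt\lambda\,\tau)},\qquad \bar h=\int_0^\tau w(t)\,h_t\,dt .$$

**Lemma 2.** *We have $Q(\bar h)\le\coth^2(\sqrt\lambda\,\tau)\,Q_*$.*

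For $\ell>16$, we set

$$\theta=\ell^{-1/4},\qquad \tau=\frac{(1-2\theta)\ell}{2L},\qquad B=\epsilon^{-(1-\theta)/2}. \tag{3}$$

Given a function $\psi$, let $[\psi]$ be the result of clipping $\psi$ to $[-B,B]$ and then subtracting the reference mean. The *truncated estimator* $\widehat\delta^{\,\rm TR}$ is the linear estimator based on $h^{\rm TR}=[\bar h]$. Like BW's estimator, it is unbiased under the reference model and only requires expectations under that model. The choices in (3) are made for the asymptotic analysis, and we do not claim that they are good in small samples.

### 2.3 Sharp bounds on worst-case MSE

Our main result gives the worst-case accuracy of the nominal MSE.

**Theorem 1.** *Let $\epsilon\to0$ with $n\epsilon\ge1$.*

*(i) We have*

$$\sup_{\mathcal M}\frac{R(\widehat\delta^{\,\rm TR})}{V}=(1+o(1))\coth^2T,\qquad \sup_{\mathcal M}\frac{R^{\rm lin}}{V}=(1+o(1))\coth^2T .$$

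*(ii) If $n\epsilon=o(\ell^2)$, then $R(\widehat\delta^{\,\rm TR})/V\to1$ and $R^{\rm lin}/V\to1$, uniformly over $\mathcal M$.*

Part (i) places no upper bound on $n$. Part (ii) extends the minimax property of BW's Theorem 1, in the present setting and among linear estimators, to growing $n\epsilon$. The next result shows that nonlinear estimators cannot extend this range.

**Theorem 2.** *Let $\epsilon\to0$ with $n\epsilon\ge1$, and let $S=\sup_{\mathcal M}R^{\rm all}/V$.*

*(i) We have $(2/e-o(1))\coth^2T\le S\le(1+o(1))\coth^2T$. If $n\epsilon/\ell^2\to\infty$, then*

$$S=(1+o(1))\,\frac{4L^2\,n\epsilon}{\log^2(1/\epsilon)} .$$

*(ii) $S\to1$ if and only if $n\epsilon=o(\ell^2)$. If $n\epsilon/\ell^2$ is bounded away from zero, then $\liminf S>1$.*

*(iii) There is a model in $\mathcal M$, independent of $n$ and $\epsilon$, in which $R^{\rm all}/V\ge(2/e-o(1))\coth T$ whenever $T$ is bounded.*

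By part (iii), a single fixed model suffices to make every estimator's risk exceed the nominal MSE by an unbounded factor when $n\epsilon/\ell^2\to\infty$.

### 2.4 Confidence intervals

Fix $\alpha\in(0,1/2)$ and $\eta>0$, and let $z=\Phi^{-1}(1-\alpha/2)$. For $h$ with mean zero, let $b_\epsilon(h)=\sqrt\epsilon\,\|u_0-K^*h\|$, and let $\widehat\sigma_h^2$ be the sample variance of the $h(Y_i)$. Consider

$$CI_\eta(h)=\left[\widehat\delta_h\pm(1+\eta)\left(b_\epsilon(h)+z\,\frac{\widehat\sigma_h}{\sqrt n}\right)\right].$$

BW's interval corresponds to $\eta=0$. We allow for an arbitrarily small widening because $\mathcal M$ contains uninformative models. There $\widehat\sigma_h=0$ for $h=h^{\rm MMSE}$, and a second-order error in the bias would be enough to lose coverage.

We say that an interval is *uniformly valid* if its coverage is at least $1-\alpha+o(1)$, uniformly over $\mathcal M$ and $\pi\in\Gamma_\epsilon$. The *nominal half-length* is $\Lambda=b_\epsilon(h^{\rm MMSE})+z\|h^{\rm MMSE}\|/\sqrt n$.

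**Theorem 3.** *Let $\epsilon\to0$ with $n\epsilon\ge1$.*

*(i) If $n\epsilon=o(\ell^{2/3})$, then $CI_\eta(h^{\rm MMSE})$ is uniformly valid.*

*(ii) If $n\epsilon/\ell^{2/3}\to\infty$, then the infimum of its coverage over $\mathcal M$ and $\Gamma_\epsilon$ tends to zero.*

*(iii) If $n\epsilon=o(\ell^2)$, then $CI_\eta(h^{\rm TR})$ is uniformly valid, and its half-length is $(1+\eta+o_P(1))\Lambda$, uniformly over $\mathcal M$ and $\Gamma_\epsilon$.*

*(iv) If $n\epsilon/\ell^2\to\infty$, there is a sequence of models in $\mathcal M$ with the following property. For every interval with coverage at least $1-\alpha+o(1)$ uniformly on $\Gamma_\epsilon$, the ratio of worst-case expected length to $\Lambda$ tends to infinity.*

To provide intuition about the exponent $2/3$, note that (2) and Lemma 1 give $h^{\rm MMSE}$ a moment of order $2+\sqrt\lambda$. In the worst case, an outcome that moves the estimator by $n^{-1/2}$ on its own has reference probability of about $n^{-1-c\sqrt\lambda}$, for a constant $c$. Raising this probability to $1/n$ costs a divergence of order $\sqrt\lambda\,\ell/n$. This is below $\epsilon$ once $(n\epsilon)^{3/2}$ is of larger order than $\ell$.

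## 3 Least favorable case: a misreported count

Let $\zeta\approx1.1997$ maximize $x/\cosh x$. Set $\rho=e^{-2\zeta}$ and $q=\rho/(1+\rho)$. The latent variable is a count $A\in\{0,1,2,\ldots\}$, and

$$Y=\begin{cases}A&\text{with probability }q,\\ \max(A-1,0)&\text{with probability }1-q.\end{cases}$$

The target is the share of zeros, so $\Delta(a)=\mathbf 1\{a=0\}$. Let $J=\lceil\ell/(4\zeta)\rceil$, so that $\rho^{2J}$ is of order $\epsilon$. We use two reference distributions:

$$\text{geometric: }\ \pi_*(j)=Z\rho^{2j},\qquad\quad \text{thin-tailed: }\ \pi_*(j)=Z\rho^{2j+(j-J)_+}.$$

In each case $Z$ is the normalizing constant, and $Z\to1-\rho^2$. Since $\rho^2(1-\rho^2)\approx0.008$, both models belong to $\mathcal M$ for small $\epsilon$. The geometric model does not depend on $n$ or $\epsilon$.

To state the properties of these models, consider in any model a pair $\pi_+,\pi_-$. Write their outcome distributions as $(1\pm\xi)\bar f$, where $\bar f$ is the average of the two, and define

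$$d=\frac{\delta(\pi_+)-\delta(\pi_-)}2,\qquad \chi=\int\xi^2\,d\bar f. \tag{4}$$

**Lemma 3.** *Let $\epsilon\to0$ and $T\to T_0\in[0,\infty)$. Set $U=\epsilon Zq^2/J$ and*

$$k=\frac{\sinh 2T_0-2T_0}{\sinh 2T_0+2T_0}\in[0,1),\qquad\text{with }k=0\text{ if }T_0=0 .$$

*(i) In the thin-tailed model $V\le(1+o(1))\,UT\tanh T$. In the geometric model $V\le(1+o(1))\,UT$.*

*(ii) In both models, for each fixed $r\in(0,1]$, there are $\pi_\pm\in\Gamma_{r\epsilon}$ with $d>0$ and*

$$\sup|\xi|\to0,\qquad n\chi\to rk,\qquad d^2=(1+o(1))\,r(1+k)\,UT\coth T .$$

*If $T_0=0$, then $\pi_+$ and $\pi_-$ generate the same distribution of $Y$.*

The mechanism is easiest to see when $T_0=0$. The function $h(j)=(-\rho)^{-j}$ satisfies $\mathbb E[h(Y)\,|\,A]=\Delta(A)$. In the thin-tailed model its reference variance is of order $\ell$, so $V=O(\ell/n)$. However, this calculation relies on counts above $J$ being very rare. The neighborhood contains distributions under which they are more frequent and $h$ is not integrable. Two such distributions can be observationally equivalent while their targets differ by order $\sqrt{\epsilon/\ell}$.

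## 4 Conclusion

For the class of mixture models that we study, the local formula for worst-case MSE can be attained uniformly precisely when $n\epsilon=o((\log n)^2)$. Beyond this range, the largest loss is $\coth^2T$ for linear estimators. For general estimators we obtain the same constant when $T$ tends to zero or infinity, and we determine it only up to a factor $e/2$ in between. Our lower bounds also apply to any larger framework that contains the present one. Extending the upper bounds to estimated finite-dimensional parameters would require smoothness conditions, and we leave this to future work.

## APPENDIX

## A Main results

### A.1 Notation and preliminary lemmas

We write $a\sim b$ when $a/b\to1$. To prove uniform statements, we work along arbitrary sequences of models in $\mathcal M$ and distributions in $\Gamma_\epsilon$. By passing to subsequences we may assume that $T\to T_0\in[0,\infty]$. The symbol $\nu$ denotes any sequence that is $O(\ell^{-m})$ for every $m$, uniformly over models.

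For $\pi\in\Gamma_\epsilon$, the joint law of $(A,Y)$ has divergence at most $\epsilon/2$ from its reference law. The Donsker-Varadhan inequality then gives, for bounded $\varphi$,

$$\mathbb E_\pi\varphi\le\epsilon/2+\log\mathbb E\,e^{\varphi}. \tag{A1}$$

We also use that $\mathrm{KL}(\pi\|\pi_*)=\mathbb E\,\phi(d\pi/d\pi_*-1)$, where $\phi(x)=(1+x)\log(1+x)-x$. This function satisfies $\phi(x)\sim x^2/2$ at zero, and $\phi(x)\le x\log(1+x)$ for $x\ge0$.

The next two lemmas are standard, and we include proofs for completeness.

**Lemma A1.** *Let $\pi\in\Gamma_\epsilon$, and let $\psi(A,Y)$ take values in an interval of length $C$. Then*

$$|\mathbb E_\pi\psi-\mathbb E\psi|\le\sqrt\epsilon\,\operatorname{sd}(\psi)+C\epsilon,\qquad |\operatorname{sd}_\pi(\psi)-\operatorname{sd}(\psi)|\le C\sqrt\epsilon .$$

**Proof.** Let $\sigma=\operatorname{sd}(\psi)$, which we may take to be positive. For $0<x<1/C$, Bernstein's bound gives

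$$\log\mathbb E\,e^{\pm x(\psi-\mathbb E\psi)}\le\frac{x^2\sigma^2}{2(1-xC)} .$$

The first claim follows from (A1) with $1/x=C+\sigma/\sqrt\epsilon$.

Next, let $\Xi=d\pi/d\pi_*$, and recall that $\|\sqrt\Xi-1\|^2\le\mathrm{KL}(\pi\|\pi_*)$. For any $a$ in the interval, $\|(\psi-a)\sqrt\Xi\|$ and $\|\psi-a\|$ therefore differ by at most $C\sqrt\epsilon$. Minimizing each over $a$ gives the second claim. ∎

**Lemma A2.** *Let $\pi_\pm\in\Gamma_\epsilon$, with $\sup|\xi|\to0$ in the notation of (4). Then*

$$R^{\rm lin}\ge\frac{d^2}{1+(1+o(1))n\chi},\qquad R^{\rm all}\ge d^2e^{-(1+o(1))n\chi}.$$

**Proof.** A linear estimator with finite risk has $h\in L^2(\bar f)$. Let $x=\int h\xi\,d\bar f$. The two biases differ by $2(x-d)$, so their average square is at least $(x-d)^2$. If $\chi=0$ then $x=0$, and the first bound follows. Otherwise, by Cauchy-Schwarz, the average of the two variances of $h$ is

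$$\operatorname{Var}_{\bar f}(h)-x^2\ge x^2(1-\chi)/\chi.$$

Minimizing over $x$ gives $R^{\rm lin}\ge d^2/(1+n\chi/(1-\chi))$.

Let $p_\pm$ be the densities of the sample. By pointwise minimization and Cauchy-Schwarz, the average of the two MSEs of any estimator is at least

$$d^2\int\frac{2p_+p_-}{p_++p_-}\ \ge\ d^2\left(\int\sqrt{p_+p_-}\right)^2=d^2\left(\int\sqrt{1-\xi^2}\,d\bar f\right)^{2n}.$$

The last integral equals $1-(1/2+o(1))\chi$. ∎

### A.2 Proofs of Lemmas 1 to 3

**Proof of Lemma 1.** Let $p=2+\theta$. Since $K$ and $K^*$ are contractions in $L^p$, the solution $(u_t,h_t)$ is differentiable in $L^p$. Define $N(t)=\mathbb E|u_t(A)|^p+\mathbb E|h_t(Y)|^p$. By iterated expectations,

$$N'(t)=p\,\mathbb E\Big[u_t(A)\,h_t(Y)\big(|h_t(Y)|^\theta-|u_t(A)|^\theta\big)\Big].$$

For $x,y>0$ and $b=|\log(x/y)|$, we have

$$\frac{xy\,|x^\theta-y^\theta|}{x^p+y^p}=\frac{\sinh(\theta b/2)}{\cosh(b+\theta b/2)}\le\frac{\tanh(\theta b/2)}{\cosh b}\le\frac{\theta L}2 .$$

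Hence $N'\le(p\theta L/2)N$. The result follows from $N(0)\le1$. ∎

**Proof of Lemma 2.** We have $w''=\lambda w$, $w(0)=1$ and $w(\tau)=0$. Integrating by parts twice gives

$$\int_0^\tau w(t)\sin(tx)\,dt=\frac1{x^2+\lambda}\left(x-\frac{\sqrt\lambda\,\sin(\tau x)}{\sinh(\sqrt\lambda\tau)}\right), \tag{A2}$$

$$\int_0^\tau w(t)\cos(tx)\,dt=\frac{\sqrt\lambda}{x^2+\lambda}\cdot\frac{\cosh(\sqrt\lambda\tau)-\cos(\tau x)}{\sinh(\sqrt\lambda\tau)}. \tag{A3}$$

Since $Q$ is quadratic, for every $h\in L^2$,

$$Q(h)-Q_*=\|K^*(h-h^{\rm MMSE})\|^2+\lambda\|h-h^{\rm MMSE}\|^2. \tag{A4}$$

By (A2), $\bar h-h^{\rm MMSE}=K\varphi$, where

$$\varphi=-\frac{\sqrt\lambda}{\sinh(\sqrt\lambda\tau)}\,\frac{\sin(\tau\sqrt H)}{\sqrt H}\,(H+\lambda)^{-1}u_0 .$$

Therefore

$$Q(\bar h)-Q_*=\langle\varphi,H(H+\lambda)\varphi\rangle=\frac{\lambda\langle u_0,\sin^2(\tau\sqrt H)(H+\lambda)^{-1}u_0\rangle}{\sinh^2(\sqrt\lambda\tau)}\le\frac{Q_*}{\sinh^2(\sqrt\lambda\tau)} .$$

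The result follows from $1+\sinh^{-2}=\coth^2$. ∎

**Proof of Lemma 3.** Let $\omega=\sqrt{\rho\lambda}/q=2\sqrt\lambda\cosh\zeta$. Then $\omega J\sim T$, so $\omega\to0$. Note that $(1-q)\rho=q$. For $j\ge1$, the reference outcome probabilities satisfy

$$f_*(j)=q\,\pi_*(j)+(1-q)\,\pi_*(j+1)\le\rho\,\pi_*(j).$$

Equality holds for $j<J$ in both models, and for all $j\geq 1$ in the geometric model.

*Part (i).* Define $F(h)=\|\Delta-K^*h\|^2+\lambda\|h\|^2$. We have $Q_*\le Q(h-\mathbb Eh)\le F(h)$. Write $h(j)=(-\rho)^{-j}y_j$. Then $K^*h(0)=y_0$, and $K^*h(j)=q(-\rho)^{-j}(y_j-y_{j-1})$ for $j\ge1$. Hence

$$F(h)\le Z(1-y_0)^2+\lambda f_*(0)y_0^2+q^2\sum_{j\ge1}\frac{\pi_*(j)}{\rho^{2j}}\Big[(y_j-y_{j-1})^2+\omega^2y_j^2\Big], \tag{A5}$$

with equality in the geometric model.

In the geometric model, take $y_j=e^{-\omega j}$. Then $F(h)\sim Zq^2\omega\sim UT/\epsilon$.

In the thin-tailed model, take $y_j=\cosh(\omega(J-j)_+)/\cosh(\omega J)$. Uniformly in $1\le j\le J$, the bracket in (A5) equals

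$$(1+o(1))\,\omega^2\,\frac{\cosh(2\omega(J-j))}{\cosh^2(\omega J)} .$$

These terms contribute $(1+o(1))Zq^2\omega\tanh(\omega J)$, which is of order $J\omega^2$. The other terms contribute $O(\omega^2)$. This proves (i).

*Part (ii).* Let $s>0$ be of order $\sqrt{\epsilon/J}$. For $j\ge1$, define

$$x_j=\cosh\big(T_0(1-j/J)_+\big),\qquad m_j=s(-\rho)^jx_j,\qquad e_j=|m_j|\,\mathbf 1\{j>J\}.$$

Choose $m_0$ and $e_0$ so that $m$ and $e$ each sum to zero, and set $\pi_\pm=\pi_*+e\pm m$. Since $\rho^J$ is of order $\sqrt\epsilon$,

$$s\rho^{-J}\to0,\qquad s\rho^J=o(\epsilon).$$

We evaluate the divergence in three parts.

- For $1\le j\le J$, we have $|m_j|/\pi_*(j)=O(s\rho^{-J})\to0$. These indices contribute $(1+o(1))s^2JI/Z$ to $2\,\mathrm{KL}(\pi_\pm\|\pi_*)$, where $I=\int_0^1\cosh^2(T_0x)\,dx$.
- The index $j=0$ contributes $O(s^2)=o(\epsilon)$.
- For $j=J+i$ with $i\ge1$, the added mass is either $0$ or $2|m_j|=O(s\rho^{J+i})$. Its ratio to $\pi_*(j)$ is $O(\rho^{-2i})$. By $\phi(x)\le x\log(1+x)$, these indices contribute $O(s\rho^J\sum_ii\rho^i)=o(\epsilon)$.

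Thus $\pi_\pm$ are probability distributions, and they belong to $\Gamma_{r\epsilon}$ for a choice of $s$ with $s^2\sim r\epsilon Z/(JI)$.

By dominated convergence, $d=m_0\sim sq\cosh T_0$, so $d^2\sim rU\cosh^2(T_0)/I$. Direct integration gives

$$\int_0^1\sinh^2(T_0x)\,dx=kI,\qquad \frac{\cosh^2T_0}I=(1+k)\,T_0\coth T_0,$$

where $T_0\coth T_0=1$ at zero. This proves the claim about $d$.

The outcome distributions are $\bar f\pm\mu$, where

$$\mu_j=qm_j+(1-q)m_{j+1}=sq(-\rho)^j(x_j-x_{j+1})\quad(j\ge1),\qquad \mu_0=-\sum_{j\ge1}\mu_j .$$

If $T_0=0$, then $\mu=0$ and the proof is complete.

If $T_0>0$, then $\mu_j=0$ for $j\ge J$, and $\bar f(j)=Z\rho^{2j+1}$ for $1\le j<J$. In addition, $\mu_0=O(s/J)$ and $\bar f(0)\ge1/2$. Hence $\sup|\xi|\to0$. As $n\epsilon$ is of order $J^2$, we also have $n\mu_0^2\to0$. Therefore

$$n\chi=\frac{ns^2q^2}{\rho Z}\sum_{j=1}^{J-1}(x_j-x_{j+1})^2+o(1)=(1+o(1))\frac{rk\,T_0^2}{(\omega J)^2}+o(1)\ \to\ rk .\qquad∎$$

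### A.3 Proof of Theorem 1

*Effect of clipping.* Let $\psi$ have mean zero and satisfy $\|\psi\|_{2+\theta}\le\tau e^{L\theta\tau/2}$. By (3) and $\tau\le\ell$,

$$\begin{aligned}\|\psi-[\psi]\|^2&\le\mathbb E\,\psi^2\mathbf 1\{|\psi|>B\}\le B^{-\theta}\|\psi\|_{2+\theta}^{2+\theta}\\ &\le\ell^3\exp\Big\{\tfrac{\theta\ell}2\big[(1+\tfrac\theta2)(1-2\theta)-(1-\theta)\big]\Big\}\le\ell^3e^{-\sqrt\ell/4}.\end{aligned} \tag{A6}$$

Thus $\|\psi-[\psi]\|=\nu$. Moreover, $B\sqrt\epsilon=e^{-\theta\ell/2}=\nu$. By Lemma 1 and $0\le w\le1$, the bound (A6) applies to $\bar h$.

*Upper bound.* The bias of $\widehat\delta^{\,\rm TR}$ under $\pi$ is $-\mathbb E_\pi(u_0-K^*h^{\rm TR})$. The function in parentheses has reference mean zero and takes values in an interval of length $1+2B$. By Lemma A1 and (A6), the absolute bias and the standard deviation of the estimator are at most

$$\sqrt\epsilon\,\big(\|u_0-K^*\bar h\|+\nu\big)\qquad\text{and}\qquad\sqrt{\epsilon\lambda}\,\big(\|\bar h\|+\nu\big),$$

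respectively. We have $\sqrt\lambda\tau=(1-2\theta)T$, and $x\coth x$ is increasing. Lemma 2 then gives

$$\sqrt{R(\widehat\delta^{\,\rm TR})/\epsilon}\ \le\ \sqrt{Q(\bar h)}+\nu\ \le\ \frac{\sqrt{Q_*}\,\coth T}{1-2\theta}+\nu .$$

By (1), $\sqrt{Q_*}\coth T\ge\sqrt{\lambda v/2}\,/\,T=L\sqrt{2v}/\ell$, which dominates $\nu$. Hence, uniformly over $\mathcal M$,

$$R^{\rm all}\le R^{\rm lin}\le R(\widehat\delta^{\,\rm TR})\le(1+o(1))\,V\coth^2T. \tag{A7}$$

*Part (ii).* Here $T\to\infty$, so eventually $\lambda\ge\ell^{-2}$ and $Q_*\ge v/(2\ell^2)$. Define $\psi=\sqrt\lambda\int_0^\tau w(t)u_t\,dt$. By (A3), $\psi=\lambda(H+\lambda)^{-1}G(H)u_0$ for a function $G$ that tends to one uniformly on $[0,1]$. It follows that

$$\langle\psi,u_0\rangle\sim Q_*,\qquad \|\psi\|^2+\|K\psi\|^2/\lambda\sim Q_* .$$

By Lemma 1 and (A6), the same relations hold for $\widetilde\psi=[\psi]$. In particular, eventually $\|\widetilde\psi\|\ge\langle\widetilde\psi,u_0\rangle\ge v/(4\ell^2)$.

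Let $d\pi_\pm=(1\pm s\widetilde\psi)\,d\pi_*$. For $s\le\sqrt\epsilon/\|\widetilde\psi\|$ we have $\sup|s\widetilde\psi|=\nu$. Hence $\pi_\pm\in\Gamma_\epsilon$ for a choice of $s$ with $s^2\sim\epsilon/\|\widetilde\psi\|^2$. In (4), $d=s\langle\widetilde\psi,u_0\rangle$ and $\xi=sK\widetilde\psi$. Lemma A2 gives

$$R^{\rm lin}\ge(1-o(1))\,\frac{\epsilon\,\langle\widetilde\psi,u_0\rangle^2}{\|\widetilde\psi\|^2+\|K\widetilde\psi\|^2/\lambda}=(1-o(1))\,V .$$

Together with (A7), this proves (ii).

*Lower bound in part (i).* If $T_0=\infty$, it follows from (ii). If $T_0<\infty$, apply Lemmas 3 and A2 to the thin-tailed model with $r=1$. They give

$$R^{\rm lin}\ge(1-o(1))\,UT\coth T,\qquad V\le(1+o(1))\,UT\tanh T .$$

Taking the ratio completes the proof. ∎

### A.4 Proof of Theorem 2

The upper bound on $S$ is (A7).

Suppose $T_0=\infty$. Consider the model where $A$ is a fair coin in $\{0,1\}$ under the reference, $\Delta(a)=a$, and $Y$ is constant. Here $V=\epsilon/4$. The coins with success probabilities $1/2\pm d$ lie in $\Gamma_\epsilon$ for some $d$ with $d^2\sim\epsilon/4$, and they have $\chi=0$. By Lemma A2 and (A7), $S\to1$.

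Suppose $T_0<\infty$. In both count models, Lemmas 3 and A2 with $r=1$ give

$$R^{\rm all}\ge(1-o(1))\,(1+k)e^{-k}\,UT\coth T .$$

The factor $(1+k)e^{-k}$ is at least $2/e$, and it equals one when $T_0=0$. With Lemma 3(i), this proves (i) and (iii). In particular, $S\to\infty$ when $T_0=0$.

For (ii), it remains to show that $\liminf S>1$ when $0<T_0<\infty$. Fix $r\in(0,1)$. Add to the thin-tailed model a latent coin $A'$ that does not affect $Y$, and that is fair and independent of $A$ under the reference. Take the target function $(\Delta(A)+\kappa A')/(1+\kappa)$, where $\kappa>0$ solves

$$\frac{\kappa^2\epsilon}4=\frac{UT\coth T}{r(1+k)} .$$

Since $\kappa\to0$, this model eventually belongs to $\mathcal M$. The factor $1/(1+\kappa)$ cancels in the ratio of risks, so we omit it.

Using the same $h$ as in Lemma 3(i), the nominal MSE is at most

$$\frac{\kappa^2\epsilon}4\Big(1+r(1+k)\tanh^2T_0+o(1)\Big).$$

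For the lower bound, take the product of $\pi_\pm$ from Lemma 3(ii) with a coin of success probability $1/2\pm d'$. Divergences add over independent components. The products therefore belong to $\Gamma_\epsilon$ for some $d'\sim\sqrt{(1-r)\epsilon}/2$. The half-difference of the targets is $d+\kappa d'$, and $\chi$ is unchanged. By Lemma A2,

$$\liminf S\ \ge\ \frac{\big(r(1+k)+\sqrt{1-r}\big)^2e^{-rk}}{1+r(1+k)\tanh^2T_0}=1+\frac{r(1+k)}{\cosh^2T_0}+O(r^2).$$

This exceeds one for small $r$. ∎

### A.5 Proof of Theorem 3

We first treat bounded influence functions.

**Lemma A3.** *Let $h$ have mean zero and take values in an interval of length $2B$, for any sequence $B\ge1$ with $B\epsilon\sqrt n\to0$. Then $\widehat\sigma_h=\|h\|+o_P(1)$ uniformly, and $CI_\eta(h)$ is uniformly valid for every $\eta>0$.*

**Proof.** Since $n\epsilon\ge1$, we have $B/\sqrt n\le B\sqrt\epsilon\to0$. Let $\sigma=\operatorname{sd}_\pi(h)$. By Lemma A1, $\sigma=\|h\|+o(1)$, and the absolute bias is at most $b_\epsilon(h)+o(n^{-1/2})$.

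The sample mean of $(h-\mathbb E_\pi h)^2$ has expectation $\sigma^2$ and variance at most $4B^2\sigma^2/n$. The sample mean of $h-\mathbb E_\pi h$ is $O_P(B/\sqrt n)$. Hence $\widehat\sigma_h=\sigma+O_P(B/\sqrt n)$.

By (1),

$$\sqrt n\,b_\epsilon(h)+z\|h\|\ \ge\ \min(1,z)\sqrt{Q(h)/\lambda}\ \ge\ \min(1,z)\sqrt{v/2}.$$

Thus, for a constant $c>0$ and with probability tending to one, the half-length exceeds the absolute bias by at least $(z\sigma+c)/\sqrt n$. Along subsequences where $\sigma\to0$, coverage tends to one by Chebyshev's inequality. Along subsequences where $\sigma$ is bounded away from zero, Lindeberg's theorem applies because $B/\sqrt n\to0$. It gives coverage at least $1-\alpha+o(1)$. ∎

**Part (i).** Let $h=h^{\rm MMSE}$. In this part only, take $\theta=\sqrt\lambda$ and $B=\epsilon^{-1/2}/\ell$ in place of (3). Lemma A3 applies to $[h]$.

By (2) and Lemma 1, $\|h\|_{2+\theta}\le2/\sqrt\lambda$. Eventually $\theta\ell\ge\ell^{2/3}$, and so

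$$\mathbb E\,h^2\mathbf 1\{|h|>B\}\le8\lambda^{-3/2}\,\ell\,e^{-\theta\ell/2}\le\ell^{-2}e^{-\theta\ell/3}. \tag{A8}$$

In particular, $\Pr(|h|>B)\le\epsilon e^{-\theta\ell/3}$ under the reference model. Applying (A1) to $\varphi=(\theta\ell/3)\mathbf 1\{|h|>B\}$ gives

$$n\,{\Pr}_\pi(|h|>B)\le\frac{9\,n\epsilon}{2\,\theta\ell}=\frac{9\,(n\epsilon)^{3/2}}{2\,\ell}\to0 .$$

With probability tending to one, no observation is clipped. On that event $\widehat\sigma_h=\widehat\sigma_{[h]}$, and $\widehat\delta_h$ and $\widehat\delta_{[h]}$ differ only by the recentering constant. By (A8), both this constant and $b_\epsilon(h)-b_\epsilon([h])$ are $\nu\sqrt\epsilon=o(n^{-1/2})$.

The proof of Lemma A3 shows that the half-length of $CI_{\eta/2}([h])$ is at least of order $n^{-1/2}$, with probability tending to one. Hence $CI_\eta(h)$ contains $CI_{\eta/2}([h])$ with probability tending to one, and the result follows.

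**Part (ii).** Here $\lambda\to0$ and $\lambda^{3/2}\ell\to0$. In any model, the minimizer of $F$ is $K(H+\lambda)^{-1}\Delta=h^{\rm MMSE}+\delta_*/(1+\lambda)$.

Let $h^\circ$ be this minimizer in the geometric model, where (A5) is an equality. The first-order conditions are $y_{j+1}+y_{j-1}=(2+\omega^2)y_j$ for $j\ge1$, and $y$ is square summable. Hence $y_j=y_0e^{-\omega'j}$, where $2\cosh\omega'=2+\omega^2$ and $0<\omega'\le\omega$. The trial sequence $e^{-\omega j}$ shows that $F(h^\circ)\to0$, so $y_0\to1$. Eventually, for all $j$,

$$|h^\circ(j)|\ge\tfrac12(\rho^{-1}e^{-\omega})^j .$$

Let $j_*$ be the smallest $j$ with $(\rho^{-1}e^{-\omega})^j\ge8n\sqrt\epsilon$. Then $j_*=O(\ell+\log(1/\lambda))$.

Add a latent type $\partial$ that has $\Delta(\partial)=0$ and always reports $Y=j_*$. Let $\mathbf 1_\partial$ be the point mass at this type, and take the reference distribution

$$\pi_*'=\frac{\pi_*+\varpi\,\mathbf 1_\partial}{1+\varpi},\qquad \varpi=\frac{\lambda f_*(j_*)}2 .$$

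By the definition of $j_*$,

$$\varpi\le1/n,\qquad 1/(n\varpi)=O(\lambda^{-2}e^{2\omega j_*}).$$

In particular, the new model eventually belongs to $\mathcal M$.

The new criterion is proportional to $F(h)+(1+\lambda)\varpi\,h(j_*)^2$. The minimum of $F$ subject to $h(j_*)=x$ equals $F(h^\circ)+\gamma(x-h^\circ(j_*))^2$, for some $\gamma\ge\lambda f_*(j_*)\ge(1+\lambda)\varpi$. The added term thus shrinks the value at $j_*$ by a factor of at most two. Writing $h$ for $h^{\rm MMSE}$ in the new model, we obtain

$$D:=\frac{|h(j_*)|}n\ \ge\ \frac{2n\sqrt\epsilon-1}n\ \ge\ \sqrt\epsilon .$$

Now let $\pi=(1-N/n)\pi_*'+(N/n)\mathbf 1_\partial$, with $N\ge1$. The likelihood ratio is below one except at $\partial$, and $\pi(\partial)\le2N/n$. Therefore

$$\frac{\mathrm{KL}(\pi\|\pi_*')}\epsilon\le2N\lambda\log\frac{4N}{n\varpi}=O\Big(N\lambda\big[\log N+\log(1/\lambda)+\sqrt\lambda\,\ell\big]\Big).$$

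If $N\to\infty$ slowly enough, then $\pi\in\Gamma_\epsilon$ and $N/n\le\epsilon$.

Since $Q(h)\le Q(0)\le1$, we have $b_\epsilon(h)\le D$ and $\|h\|^2\le nD^2$. It follows that

$$|\mathbb E_\pi h|=ND,\qquad \mathbb E_\pi h^2\le(N+1)\,nD^2,\qquad |\delta(\pi)-\delta(\pi_*')|\le D .$$

The absolute estimation error is therefore $ND+O_P(\sqrt N\,D)$, while the half-length of the interval is $O_P(\sqrt N\,D)$. Coverage tends to zero.

**Part (iii).** With the choices in (3), $B\epsilon\sqrt n=\nu$, so Lemma A3 applies to $h^{\rm TR}$. This gives validity. By Lemma 2, (A4) and (A6),

$$\|K^*(h^{\rm TR}-h^{\rm MMSE})\|^2+\lambda\|h^{\rm TR}-h^{\rm MMSE}\|^2=o(Q_*).$$

The half-length is thus $(1+\eta)\Lambda+o(\sqrt V)+o_P(n^{-1/2})$. The claim follows from $\Lambda\ge\min(1,z)\sqrt V$ and $V\ge v/(2n)$.

**Part (iv).** Here $T_0=0$. In the thin-tailed model, Lemma 3 with $r=1$ gives observationally equivalent $\pi_\pm\in\Gamma_\epsilon$ with $d^2/V\to\infty$. An interval with the stated coverage contains both $\delta(\pi_+)$ and $\delta(\pi_-)$ with probability at least $1-2\alpha+o(1)$. Its expected length under $\pi_+$ is then at least $2d\,(1-2\alpha+o(1))$, whereas $\Lambda\le(1+z)\sqrt V$. ∎
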